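# The Critical Dimension of Collaborative Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract— Collaborative extremum seeking minimizes a sum of unknown agent costs by passing the measured costs through a dynamic consensus filter and correlating the output with local dithers. On a fixed network it succeeds when consensus is fast enough relative to the dithers. This paper asks when the required speed ratio is independent of the number of agents. We consider smooth costs of finite interaction range on bounded-degree graphs, and measure performance per agent and on time average. For vertex-transitive graphs an exact test is proved in terms of volume growth. The proportional-integral scheme of Menon and Baras passes it up to dimension eight and fails it in higher dimensions. No Laplacian-coupled linear filter with identical agents, $m$ broadcast scalars and a phase margin works beyond dimension $4m$, and this bound is attained. On arbitrary graphs with growth exponent below five, a suitably tuned proportional-integral scheme reaches any given accuracy in a time independent of the network size. Here accuracy means optimality for convex welfare and stationarity otherwise. On expanders with $n$ agents the speed ratio must be of order $\sqrt n$, so adding links can destroy scalability. The negative results concern distinct dither frequencies and slow learning.**

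## I. Introduction

Large engineered networks are often operated without a model of how each agent affects the others. Suppose that agent $i$, one of $n$, sets a scalar action $u_i$ and measures only the current value of its own cost $f_i(u)$. The agents wish to solve

$$\min_u\ W(u),\qquad W(u)=\sum_{i=1}^n f_i(u).\tag{P}$$

A standard example is a wind farm, where each turbine measures its own power and its wake reduces the power of others.

Menon and Baras [1] address (P) by feeding the measured costs to the proportional-integral (PI) consensus filter of [2] and closing an extremum seeking loop around each output. Their theorem gives local convergence on a fixed network once the dithers are slow enough. Their three-turbine simulations show the role of this condition. Learning succeeds when consensus is about ten times faster than learning, and the outcome falls back toward the Nash equilibrium when consensus is slow, as in [3]. This raises the question studied here: does a fixed speed ratio remain sufficient as the network grows?

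The usual tools suggest that the spectral gap decides the matter, since tracking bounds for dynamic consensus deteriorate as the gap closes [4]. On a square grid the slowest PI mode decays at a rate of order $n^{-2}$, whereas on an expander the rate is constant. For locally interacting agents, we show that this ranking is reversed.

The reason is that a filter of finite speed makes agent $i$ descend a weighted cost $\sum_j w_{ij}f_j$. The weights need not be close to $1/n$. It is enough that $w_{ij}\approx w_{ii}$ for the agents $j$ that $i$ affects. On a grid the filter computes a broad local average, which has this property long before consensus is reached. On an expander the weights at dither frequency $\omega$ are $1/n$ plus a local term of order $\omega^2$, and the local term makes agents selfish once $n\omega^2\ge1$.

Later schemes of the same family, such as [5], [6], are to our knowledge analyzed for a fixed number of agents. Tang, Ren and Li [7] obtain explicit complexity bounds for (P) by relaying a table of all agents' cost differences, and their general bounds grow with the problem dimension. Locality can also be exploited by collecting data from explicit neighborhoods [7], [8]. Our lower bounds concern linear consensus and do not apply to such methods. Closest in spirit is the work of Bamieh et al. [9] on dimension-dependent limits of local feedback, where higher dimension improves performance. Network geometry also governs the efficiency of local communication in coordination games [10].

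The main contribution is Theorem 3. On bounded-degree vertex-transitive graphs, with $V(r)$ agents within $r$ hops of a given one, the scheme of [1] admits a size-independent speed ratio exactly when

$$\sum_r \frac{r^7}{V(r)}$$

diverges uniformly over the family. The theorem also covers general Laplacian-coupled linear filters, for which polynomial growth turns out to be the ultimate limit. A second contribution, Theorem 4, removes the symmetry assumption for growth exponents below five. It is global in the action set, and makes the dither amplitude, learning rate and convergence time independent of $n$ as well.

Section II analyzes the weights, and Section III treats the closed loop. Section IV applies the results to wind farms and to expanders. Section V lists what remains open.

### Notation

1. Graphs are simple and connected, with degrees at most $\Delta$. They are finite, with $n\ge2$ vertices, unless stated otherwise. The unweighted Laplacian $L$ has spectrum in $[0,\Lambda]$, where $\Lambda=2\Delta$.
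2. $B_i(r)$ is the set of vertices within $r$ hops of $i$, and $V_i(r)=|B_i(r)|$. The unit vectors are $\mathbf e_i$.
3. The spectral measure $\mu_i$ is defined by $\int\psi\,d\mu_i=\psi(L)[i,i]$. The index $i$ is dropped on vertex-transitive graphs.
4. Positive constants $c,C$ may depend on $\Delta$, the filter, and the fixed parameters in the hypotheses. They do not depend on the graph or the tuning. We write $A\asymp B$ for $cB\le A\le CB$.

## II. Dynamic Average Consensus at Finite Speed

### A. Consensus Filters

Let every agent run a copy of one real, finite-dimensional, linear time-invariant system. Its inputs are $f_i$ and the disagreement $\sum_{j\sim i}(y_i-y_j)$. Its outputs are a scalar $x_i$ and a broadcast vector $y_i\in\mathbb R^m$. There is no direct feedthrough from the disagreement to $y_i$.

On an eigenspace of $L$ with eigenvalue $\lambda$, the state matrix is $A_0+\lambda A_1$ with $\operatorname{rank}A_1\le m$. From zero initial state, $x=H(s,L)f$, where

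$$H=P/Q,\qquad Q(s,\lambda)=\det(sI-A_0-\lambda A_1).$$

Both $P$ and $Q$ are polynomials, and $Q$ has degree at most $m$ in $\lambda$. We call the system a *consensus filter* if

- $Q(s,\lambda)\ne0$ whenever $\operatorname{Re}s\ge0$, $\lambda\in[0,\Lambda]$ and $(s,\lambda)\ne(0,0)$;
- $H(0,\lambda)=0$ for $\lambda\in(0,\Lambda]$, and $H(s,0)\to1$ as $s\to0$.

It has a *phase margin* if, for some $\theta,\eta>0$, we have $Q(\mathrm i\xi,\lambda)\neq0$ for all real $|\xi|\le\eta$ and all complex $\lambda$ with $0<|\lambda|\le\eta$ and $|\arg\lambda|\le\theta$. Throughout, put

$$h_\xi(\lambda)=\operatorname{Re}H(\mathrm i\xi,\lambda).$$

Two examples will be called *model filters*. The first is the PI filter of [1], [2], with $m=2$ and $\rho\ge0$:

$$\dot x=-(I+\rho L)x-Lz+f,\qquad \dot z=Lx.\tag1$$

The second is defined for every $m\ge1$, with $\gamma=1/(2m\Lambda^m)$:

$$y^1=x=f-z,\qquad \dot y^{k+1}=-y^{k+1}+Ly^k\ \ (1\le k<m),\qquad \dot z=\gamma Ly^m.\tag2$$

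For $m=1$ this is the classical first-order filter [4].

*Lemma 2.1:* The model filters are consensus filters with a phase margin, and $|H|\le2$ for $\operatorname{Re}s\ge0$. For $0<\xi\le2$ and $\lambda\in[0,\Lambda]$,

$$|Q(\mathrm i\xi,\lambda)|\asymp\xi+\lambda^m,\qquad h_\xi(\lambda)\asymp\frac{\xi^2}{(\xi+\lambda^m)^2}.\tag3$$

*Proof:* For (1), $P=s$ and $1/H=1+\rho\lambda+s+\lambda^2/s$. For (2), $P=s(s+1)^{m-1}$ and

$$\frac1H=1+\frac{\gamma\lambda^m}{s(s+1)^{m-1}}=1+\gamma\lambda^m\Big(\frac1s-\sum_{k=1}^{m-1}\frac1{(s+1)^k}\Big).$$

In both cases $\operatorname{Re}(1/H)\ge1/2$ for $\operatorname{Re}s\ge0$, $s\ne0$, and $Q(0,\lambda)$ is a positive multiple of $\lambda^m$. This gives the consensus conditions and the bound on $H$.

At $s=\mathrm i\xi$ we have $\operatorname{Re}(1/H)\asymp1$, $|1/H|\asymp1+\lambda^m/\xi$ and $|P|\asymp\xi$, which give (3). Finally, at a small root of $Q(\mathrm i\xi,\cdot)$ with $\xi\ne0$ small, the argument of $\lambda^m$ is close to $\pm\pi/2$. So $\theta=\pi/(4m)$ is a phase margin. ■

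Say that a consensus filter has *order* $N\in\{1,2,\dots\}$ if $|Q(\mathrm i\xi,\lambda)|\ge c\lambda^N$ for all $\lambda\in[0,\Lambda]$ and all small $|\xi|$.

*Lemma 2.2:* Every consensus filter has some finite order. A consensus filter with $m$ broadcast scalars and a phase margin has order $m$.

*Proof:* The Łojasiewicz inequality [11, Cor. 2.6.7] states that if $\phi_1,\phi_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_2|^N\le C|\phi_1|$ for some $N$. Apply it to $|Q(\mathrm i\xi,\lambda)|$ and $\lambda$ on $[-1,1]\times[0,\Lambda]$.

For the second claim, take $\theta\le\pi/6$ and $\lambda_1=\min\{\eta/2,\Lambda\}$. By compactness, $|Q(\mathrm i\xi,\lambda)|\ge c$ for $|\xi|\le\eta$ and $\lambda\in[\lambda_1,\Lambda]$. Let $0<\lambda\le\lambda_1$. Each root $z$ of $Q(\mathrm i\xi,\cdot)$ is zero, or has $|\arg z|>\theta$, or has $|z|>2\lambda_1$. Hence

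$$|\lambda-z|\ge\sin\theta\,\max\{\lambda,|z|\}\ge\frac{\lambda\sin\theta}{2\lambda_1}\,|\lambda_1-z|.$$

Multiplying over the at most $m$ roots gives $|Q(\mathrm i\xi,\lambda)|\ge c\lambda^m|Q(\mathrm i\xi,\lambda_1)|$. ■

### B. Spectrum and Volume Growth

For $0<\tau\le1$ and $\ell\ge1$ define

$$I_i(\tau)=\int\frac{d\mu_i(\lambda)}{(\lambda+\tau)^{2m}},\qquad S_m(i,\ell)=\sum_{r=1}^{\lfloor\ell\rfloor}\frac{r^{4m-1}}{V_i(r)}.$$

On a vertex-transitive graph we write $S_m(G,\ell)$. The first part of the next lemma is a finite-propagation argument. The other two use the spectral embedding arguments of Lyons and Oveis Gharan [12], which we reproduce.

*Lemma 2.3:*

1. On every graph, $I_i(\tau)\ge cS_m(i,\tau^{-1/2})$.
2. On a vertex-transitive graph, $I(\tau)\le CS_m(G,\tau^{-1/2})$. Moreover, for $\psi\ge0$, $j\in B_i(r)$ and $\zeta=\mathbf e_i-\mathbf e_j$,
$$\psi(L)[i,i]-\psi(L)[i,j]=\tfrac12\zeta^T\psi(L)\zeta\le r^2\!\int\lambda\psi\,d\mu.\tag4$$
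3. On every graph, $\mu_i((0,t])\le4\sqrt t$.

*Proof:* 1) Put $\Phi_k(\lambda)=\big(\sin k\theta/(k\sin\theta)\big)^2$, where $\lambda=\Lambda\sin^2\theta$. This Fejér kernel is a polynomial in $\lambda$ of degree $k-1$, with $\Phi_k(0)=1$ and $0\le\Phi_k\le C/(1+k^2\lambda)$. The vector $\Phi_k(L)^{m+1}\mathbf e_i$ is supported in $B_i((m+1)k)$, and its entries sum to one. By Cauchy–Schwarz,

$$\frac1{V_i((m+1)k)}\le C\int(1+k^2\lambda)^{-2m-2}\,d\mu_i.$$

Multiply by $k^{4m}$ and sum over the powers of two $k\le\tau^{-1/2}$. On the right, the integrands sum to at most $C(\lambda+\tau)^{-2m}$. On the left, term $k$ dominates, up to a constant, the part of $S_m$ with $(m+1)k\le r<2(m+1)k$. The terms with $r\le m$ are bounded, and $I_i\ge(\Lambda+1)^{-2m}$.

2) Let $F_i=\psi(L)^{1/2}\mathbf e_i$. These vectors have equal norms, which gives the identity in (4) and

$$\sum_{j\sim i}\|F_i-F_j\|^2=2\int\lambda\psi\,d\mu.$$

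The triangle inequality along a shortest path completes (4).

Now let $\psi$ be the indicator of $[0,1/(2r^2)]$, and let $p=\int\psi\,d\mu$. By (4), row $i$ of the projection $\psi(L)$ is at least $p/2$ on $B_i(r)$. The squares of its entries sum to $p$, so $p\le4/V(r)$. It remains to integrate

$$(\lambda+\tau)^{-2m}\le C+C\sum_{1\le r\le\tau^{-1/2}}r^{4m-1}\,1\{\lambda\le1/(2r^2)\}$$

and use $S_m\ge1/(\Delta+1)$.

3) Let $p=\mu_i((0,t])>0$, and let $v$ be the normalized spectral projection of $\mathbf e_i$ onto $(0,t]$. Then $v_i=\sqrt p$, $v^TLv\le t$, and $v$ has mean zero. Follow a simple path from $i$ to the first vertex where $v\le\sqrt p/2$. It has at most $4/p$ edges because $\|v\|=1$. Cauchy–Schwarz along the path gives $t\ge p^2/16$. ■

### C. The Weights Seen by an Agent

Give agent $i$ a frequency $\omega_i\in[\omega,2\omega]$, where $0<\omega\le1/2$. For an interaction range $R\ge1$ define

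$$w_{ij}=h_{\omega_i}(L)[i,j],\qquad \sigma_i=\max_{j\in B_i(R)}\Big|1-\frac{w_{ij}}{w_{ii}}\Big|,\qquad \sigma^2=\frac1n\sum_i\sigma_i^2,$$

the last two whenever all $w_{ii}>0$. Section III shows that $w_{ij}$ is the weight that agent $i$ gives to the cost of agent $j$.

*Theorem 1:* Consider a model filter with parameter $m$, and put $\tau=\omega^{1/m}$ and $d_m=\min\{5,4m\}$. Then $w_{ii}\ge c\omega^2$, and the following hold.

1. Let $G$ be vertex-transitive and $S=S_m(G,\tau^{-1/2})$. Then $\sigma_i\le CS^{-1/(2m)}$, and $1-w_{ij}/w_{ii}\ge c/S$ for all neighbors $i,j$.
2. If $V_i(r)\le C_0r^d$ for all $i$ and all $r\ge1$, with $d<d_m$, then $\sigma^2\le C\tau^{(d_m-d)/4}$.
3. If the smallest positive eigenvalue of $L$ is at least $\lambda_*$, then $\sigma_i\le Cn\omega^2$. There is also $\omega_0>0$, independent of $G$, such that for $n^{-1/2}\le\omega\le\omega_0$ every edge has an orientation $(i,j)$ with $1-w_{ij}/w_{ii}\ge c$.

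*Proof:* By (3),

$$h_{\omega_i}(\lambda)\asymp(1+\lambda/\tau)^{-2m}\ge c\omega^2,\qquad w_{ii}\asymp\omega^2I_i(\tau).\tag5$$

1) Lemma 2.3 gives $I(\tau)\asymp S$. For neighbors, (4) and (5) give $w_{ii}-w_{ij}\ge c\omega^2$, which is the lower bound. For $j\in B_i(R)$, (4) and Hölder's inequality give

$$0\le w_{ii}-w_{ij}\le C\omega^2\int(\lambda+\tau)^{1-2m}d\mu\le C\omega^2I(\tau)^{1-1/(2m)}.$$

2) Let $F_i=(I+L/\tau)^{-m}\mathbf e_i$. By (5) and Lemma 2.3(1),

$$\|F_i\|^2\asymp w_{ii}\ge c\tau^{d/2}.$$

Cauchy–Schwarz for the form $h_{\omega_i}(L)$, together with (5), yields

$$|1-w_{ij}/w_{ii}|\le C\,\|F_i-F_j\|/\|F_i\|.\tag6$$

Put $Y_i=\sum_{j\sim i}(F_i-F_j)$. The matrix $(I+L/\tau)^{-1}$ has nonnegative entries, so

$$\tau F_i+Y_i=\tau(I+L/\tau)^{1-m}\mathbf e_i\ge0.$$

Thus $0\le F_j\le(\Delta+1)F_i$ entrywise for $j\sim i$, and neighboring norms are comparable. Next,

$$\|Y_i\|^2=\int\lambda^2(1+\lambda/\tau)^{-2m}d\mu_i\le C\tau^{d_m/2}.$$

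For $m=1$ this holds because the integrand is at most $\tau^2$. For $m\ge2$, Lemma 2.3(3) bounds the contribution of $(0,\tau]$ by $C\tau^{5/2}$, and that of $(2^k\tau,2^{k+1}\tau]$ by $C\tau^{5/2}2^{k(5/2-2m)}$, which is summable over $k\ge0$.

Let $\operatorname{pr}_t$ be the projection onto the ball of radius $t$ about the origin. Summation by parts gives

$$\sum_{\text{edges }ij}\langle F_i-F_j,\operatorname{pr}_tF_i-\operatorname{pr}_tF_j\rangle=\sum_i\langle Y_i,\operatorname{pr}_tF_i\rangle\le Cnt\,\tau^{d_m/4}.$$

Each term on the left is nonnegative, and equals $\|F_i-F_j\|^2$ when both norms are at most $t$. Multiply by $2t^{-3}$ and integrate over $t\ge\min_i\|F_i\|\ge c\tau^{d/4}$:

$$\sum_{\text{edges }ij}\frac{\|F_i-F_j\|^2}{\max\{\|F_i\|,\|F_j\|\}^2}\le Cn\,\tau^{(d_m-d)/4}.$$

Now expand the right side of (6) along a path of length at most $R$. The norms along the path are comparable, and each edge is used by a bounded number of agents. The claim follows.

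3) On $[\lambda_*,\Lambda]$ we have $h_{\omega_i}\le C\omega^2$, while $h_{\omega_i}(0)\asymp1$. Hence $c/n\le w_{ii}\le C(1/n+\omega^2)$. The vector $\zeta=\mathbf e_i-\mathbf e_j$ has mean zero, so $|w_{ii}-w_{ij}|\le C\omega^2$. This proves the first claim.

On $[\lambda_*,\Lambda]$, the function $h_\xi$ is smooth and even in $\xi$. So $h_\xi=\xi^2h^*+O(\xi^4)$, and $h^*\ge c$ by (3). Therefore

$$\frac{w_{ii}-w_{ij}}{\omega_i^2}+\frac{w_{jj}-w_{ji}}{\omega_j^2}=\zeta^Th^*(L)\zeta+O(\omega^2)\ge c$$

for small $\omega$. One of the two terms is at least $c/2$, and $w_{ii},w_{jj}\le C\omega^2$ when $n\omega^2\ge1$. ■

For a general filter $h_\xi$ may change sign, and a different argument is needed.

*Theorem 2:* Let a consensus filter have order $N$. Let $\mathcal G$ be a family of vertex-transitive graphs for which $\inf_{G\in\mathcal G}S_N(G,\ell)$ stays bounded as $\ell\to\infty$. Then there are $R$, $c_0\in(0,1]$, $\omega_0>0$ and $G_1,G_2,\ldots\in\mathcal G$ with the following property. If $\omega\le\omega_0$ and $k\ge k_0(\omega)$, then for all frequencies in $[\omega,2\omega]$, every agent $i$ of $G_k$ has some $j\in B_i(R)$ with

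$$|w_{ij}-w_{ii}|>c_0|w_{ii}|.\tag7$$

*Proof:* Choose $G_k$ with $S_N(G_k,k)$ bounded, and root each at a vertex $o$. Pass to a subsequence in which the rooted balls of each radius eventually agree. The limit graph is infinite, since otherwise $S_N(G_k,k)$ would diverge. Write $L_\infty$ for its Laplacian.

For continuous $\psi$, each fixed entry of $\psi(L)$ on $G_k$ converges to the corresponding entry of $\psi(L_\infty)$. This is immediate for polynomials, and by approximation it holds uniformly over compact subsets of $C[0,\Lambda]$. Consequently all vertices of the limit have the same spectral measure $\mu$. Lemma 2.3(2) with $m=N$, and monotone convergence, give

$$\int\lambda^{-2N}d\mu<\infty.$$

For bounded $\psi$ write $\psi[y]=\psi(L_\infty)[o,y]$. Cauchy–Schwarz gives $|\psi[y]|\le\int|\psi|\,d\mu$, so this notation extends to $\psi\in L^1(\mu)$.

We have $h_\xi=\operatorname{Re}(P\bar Q)/|Q|^2$. The numerator is a polynomial in $(\xi,\lambda)$, and is nonzero because $h_\xi(0)\to1$. Factor it as $\xi^bP_0(\xi,\lambda)$ with $P_0(0,\cdot)\not\equiv0$. As $\xi\to0$, the function $\xi^{-b}h_\xi$ converges on $(0,\Lambda]$ to the nonzero rational function

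$$h^*=P_0(0,\cdot)/Q(0,\cdot)^2,$$

and it is dominated by $C\lambda^{-2N}$. Thus $\xi^{-b}h_\xi[y]\to h^*[y]$ for every $y$.

We claim that $h^*[y]$ is not constant in $y$. Polynomials are dense in $L^1(\mu)$ and have finitely supported rows, so $h^*[y]\to0$ as $y$ moves away from $o$. A constant value would therefore be zero. For every polynomial $q$ we would then have

$$\int h^*q\,d\mu=\sum_yq[y]\,h^*[y]=0,$$

so that $h^*=0$ almost everywhere. But $h^*$ has finitely many zeros, whereas $\mu$ has infinite support, because the vectors $L_\infty^k\mathbf e_o$ reach distance exactly $k$ and are linearly independent. This proves the claim.

Choose $y$ and $c_0\in(0,1]$ with $|h^*[y]-h^*[o]|>c_0|h^*[o]|$, and let $R$ be the distance from $o$ to $y$. The strict inequality persists for $h_\xi$ when $\xi$ is small. For fixed small $\omega$, it then holds on $G_k$ for all large $k$, uniformly in $\xi\in[\omega,2\omega]$. Transitivity transfers it from $o$ to every agent. ■

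## III. Collaborative Extremum Seeking on Large Networks

We use the loop of [1, eq. (6)], with the learning variable confined to $U=[-1,1]^n$:

$$\begin{aligned}u&=\hat u+a\nu(t),\qquad \nu_i(t)=\sin\omega_it,\\ x&=H(s,L)f(u),\\ \dot{\hat u}_i&=-\epsilon K_i\nu_ix_i.\end{aligned}\tag8$$

Here $0<a\le1$ and $\epsilon,K_i>0$. The filter starts from zero, and $\hat u_i$ is held whenever its velocity points out of $[-1,1]$. We write $K=\operatorname{diag}(K_i)$ and $\kappa=\max_iK_i$.

The frequencies are chosen among $\omega(1+k/\chi)$, $k=0,\dots,\chi-1$, for some integer $\chi$. They are *$D$-separated* if agents with equal frequencies are more than $D$ hops apart. Distinct frequencies, as required in [1], correspond to $D=\infty$. Reuse of dithers by distant agents was studied for Nash seeking in [13]. Speeding up the filter by a factor $\alpha$ has the same effect on the weights as dividing $\omega$ by $\alpha$, so $1/\omega$ is the speed ratio of consensus to dither.

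*Assumption 1:* Each $f_j$ is $C^2$ on $[-2,2]^n$ and depends only on the actions in $B_j(R)$. Its value and its first and second partial derivatives are bounded in absolute value by $M$.

For convex $W$, performance is measured by

$$\mathcal J_T=\frac1{nT}\int_0^T\big(W(\hat u)-\min_UW\big)\,dt.$$

Using $u$ instead of $\hat u$ changes this by at most $Ca$.

For general $W$ we use the Moreau envelope measure of stationarity [14]. Let $M'=M(\Delta+1)^{2R}$, which bounds $\|\nabla^2W\|$, and put

$$\pi(v)=\arg\min_{y\in U}\{W(y)+M'\|y-v\|^2\},\qquad \mathcal J'_T=\frac1{nT}\int_0^T\|\hat u-\pi(\hat u)\|^2dt.$$

The fixed points of $\pi$ are exactly the first-order stationary points of $W$ on $U$.

The *limiting loss* of a tuning is

$$\limsup_{a\to0}\ \limsup_{\epsilon\to0}\ \limsup_{T\to\infty}\ \sup_{\hat u(0)\in U}\mathcal J_T.$$

It is the error that slow learning and small dithers cannot remove. Let $\mathcal L(G,\omega)$ be its infimum over $K$, maximized over distinct frequencies and over costs that satisfy Assumption 1 with $W$ convex. A filter is *scalable* on a family $\mathcal G$ if, for all $R$ and $M$,

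$$\sup_{G\in\mathcal G}\mathcal L(G,\omega)\to0\quad\text{as }\omega\to0.$$

*Theorem 3:* Let $\mathcal G$ be a family of vertex-transitive graphs of degree at most $\Delta$, and consider the condition

$$\inf_{G\in\mathcal G}\ \sum_{r=1}^{\ell}\frac{r^{4m-1}}{V(r)}\to\infty\quad\text{as }\ell\to\infty.\tag{V$_m$}$$

1. A model filter with parameter $m$ is scalable on $\mathcal G$ if and only if (V$_m$) holds. For the PI filter the condition is (V$_2$). More precisely, if $M\ge4+2(\Delta+1)^R$ and $S=S_m(G,\omega^{-1/(2m)})$, then
$$cS^{-2}\le\mathcal L(G,\omega)\le CS^{-1/(2m)}.$$
2. A consensus filter with $m$ broadcast scalars and a phase margin is scalable on $\mathcal G$ only if (V$_m$) holds.
3. Some consensus filter is scalable on $\mathcal G$ if and only if (V$_m$) holds for some $m$.

The lower bounds behind these statements hold for every choice of distinct frequencies in the band and every $K$.

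On the tori $(\mathbb Z/k\mathbb Z)^d$, $k\ge3$, we have $V(r)\asymp\min\{r,k\}^d$. So the PI scheme is scalable exactly when $d\le8$.

More generally, let $\mathcal G$ be a sequence converging locally to an infinite vertex-transitive graph. Then (V$_m$) is equivalent to divergence of the series on the limit graph, since it diverges on each single finite graph. By the theorem of Gromov and Trofimov [15, Thm. 5.11], the limit either has $V(r)\asymp r^d$ for an integer $d$, or has $V(r)/r^d\to\infty$ for every $d$. Thus (V$_m$) means $d\le4m$, and no consensus filter is scalable in the superpolynomial case.

*Theorem 4:* Consider a model filter with parameter $m$. Let $\mathcal G$ be either

- a family of vertex-transitive graphs satisfying (V$_m$), or
- any family with $V_i(r)\le C_0r^d$ for all $i$ and $r\ge1$, where $d<\min\{5,4m\}$.

Then the filter is scalable on $\mathcal G$. Moreover, given $R$, $M$ and $\delta\in(0,1)$, there are $\omega,\chi,a,\epsilon,T_*$, independent of $G\in\mathcal G$, with the following property. Each $G$ has an assignment of the $\chi$ frequencies such that, with $K_i=1/w_{ii}$, for all costs satisfying Assumption 1, all $\hat u(0)\in U$ and all $T\ge T_*$,

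$$\mathcal J'_T\le\delta,\qquad\text{and}\qquad\mathcal J_T\le\delta\ \text{ if $W$ is convex}.$$

In the second case $T_*$ is bounded by a polynomial in $1/\delta$.

The frequency assignment and the gains depend on the graph but not on the costs. The gains are at most $C\omega^{-2}$.

### A. Averaging Without Waiting for Consensus

Singular perturbation theory cannot give Theorem 4 directly, because the filter has modes that become arbitrarily slow as $n$ grows. The next lemma uses only its $L^2$ gain. Define

$$g_i(v)=\sum_jw_{ij}\,\partial_if_j(v).$$

Let $\beta$ bound $|H(s,\lambda)|$ for $\operatorname{Re}s\ge0$ and $\lambda$ in the spectrum of $L$. Let $\Gamma\ge1/\omega$ bound the first derivatives of $H(\mathrm i\xi,\lambda)$ for $\omega/2\le|\xi|\le3\omega$ and $\lambda\in[0,\Lambda]$. Both are finite for any consensus filter and fixed $G$. For model filters, Lemma 2.1 allows $\beta=2$ and $\Gamma=C\omega^{-2}$.

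*Lemma 3.1:* Let Assumption 1 hold, and let the frequencies be $D$-separated with $D>R$. Let $\vartheta:U\to[-2,2]^n$ be 3-Lipschitz. Write $\nu\circ x$ for the entrywise product. For $T\ge1$, every solution of (8) satisfies

$$\frac1{nT}\left|\int_0^T\Big\langle K\vartheta(\hat u),\ \nu\circ x-\frac a2g(\hat u)\Big\rangle dt\right|\le C\kappa\,\mathcal E,$$

where $C$ depends only on $\Delta,R,M,\beta$, and

$$\mathcal E=a^2+\frac{a\Gamma}{D-R}+\chi^2\Gamma\,(\epsilon\kappa+T^{-1/2}).$$

*Proof:* Let $\|\cdot\|_T$ be the $L^2[0,T]$ norm, and put $p=K\vartheta(\hat u)$. The gain bound gives $\|x\|_T\le C\sqrt{nT}$, and hence

$$\|\dot{\hat u}\|_T\le C\epsilon\kappa\sqrt{nT},\qquad\|\dot p\|_T\le C\epsilon\kappa^2\sqrt{nT},\qquad\|p(t)\|\le2\kappa\sqrt n.$$

Let $\xi_k$ be the $k$th frequency, $\Pi_k$ the coordinate projection onto the agents that use it, and $H_k=H(-\mathrm i\xi_k,L)$.

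*Step 1: removing the filter dynamics.* The transfer matrix $(H(s,L)-H_k)/(s+\mathrm i\xi_k)$ is stable and has gain at most $C\Gamma$. Indeed, on the imaginary axis, use the derivative bound within $\omega/2$ of $-\mathrm i\xi_k$ and the bound $4\beta/\omega$ elsewhere. Its zero-state response $z_k$ to $f(u)$ satisfies

$$\dot z_k+\mathrm i\xi_kz_k=x-H_kf(u).$$

So $\|z_k\|_T$ and $\|\dot z_k\|_T$ are at most $C\Gamma\sqrt{nT}$. The same bound holds for $\|z_k(T)\|$, since $\|z_k(T)\|^2\le2\|z_k\|_T\|\dot z_k\|_T$. Now

$$\langle p,\nu\circ x\rangle=\Psi(t,\hat u)+\sum_k\operatorname{Im}\Big[p^T\Pi_k\frac d{dt}\big(e^{\mathrm i\xi_kt}z_k\big)\Big],$$

where

$$\Psi(t,v)=\sum_k\operatorname{Im}\big[e^{\mathrm i\xi_kt}(K\vartheta(v))^T\Pi_kH_k\,f(v+a\nu(t))\big].$$

Integration by parts bounds the integral of the last sum by $C\kappa\chi\Gamma n(\epsilon\kappa T+\sqrt T)$.

*Step 2: averaging.* The Jacobian $J$ of $f$ has norm at most $M(\Delta+1)^R$. Thus $|\Psi|\le C\chi\kappa n$, and $\Psi$ is $C\chi\kappa\sqrt n$-Lipschitz in $v$. It is periodic in $t$ with period $T_0=2\pi\chi/\omega$. Let $\bar\Psi(v)$ be its mean.

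Freeze $\hat u$ on each complete period, and bound the final incomplete period directly. This gives

$$\left|\int_0^T(\Psi-\bar\Psi)(t,\hat u)\,dt\right|\le C\chi\kappa T_0\Big(n+\sqrt n\int_0^T\|\dot{\hat u}\|\,dt\Big)\le C\kappa\chi^2\Gamma n(1+\epsilon\kappa T).$$

*Step 3: computing the mean.* Fix $v$, put $p=K\vartheta(v)$, and expand

$$f(v+a\nu)=f(v)+aJ\nu+\varrho(t),\qquad\|\varrho(t)\|\le Ca^2\sqrt n.$$

The constant term has zero mean in $\Psi$. By Bessel's inequality and $\sum_k\|\Pi_kp\|^2=\|p\|^2$, the remainder contributes at most $C\kappa na^2$. The mean of $e^{\mathrm i\xi_kt}\nu$ is $\frac{\mathrm i}2\Pi_k\mathbf1$, where $\mathbf 1$ is the all-ones vector. So the linear term contributes

$$\frac a2\sum_kp^T\,\Pi_kh_{\xi_k}(L)J\Pi_k\,\mathbf1.$$

The diagonal entries of these matrices give $\frac a2\langle p,g(v)\rangle$. If $D=\infty$, there are no other entries.

Otherwise, $h_{\xi_k}$ is $\Gamma$-Lipschitz. By Jackson's theorem it is within $C\Gamma/(D-R)$, uniformly on $[0,\Lambda]$, of a polynomial $q_k$ of degree at most $D-R$. The matrix $\Pi_kq_k(L)J\Pi_k$ is diagonal by $D$-separation. Hence the off-diagonal part of $\Pi_kh_{\xi_k}(L)J\Pi_k$ has norm at most $C\Gamma/(D-R)$. These blocks act on disjoint coordinates, so together they contribute at most $C\kappa na\Gamma/(D-R)$. Adding the three steps proves the lemma. ■

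### B. From Weights to Welfare

*Lemma 3.2:* In the setting of Lemma 3.1, suppose that all $w_{ii}>0$ and $K_i=1/w_{ii}$. Then $\mathcal J'_T$, and also $\mathcal J_T$ if $W$ is convex, is at most

$$C\Big(\sigma+\frac{\kappa\mathcal E}a+\frac1{a\epsilon T}\Big).\tag9$$

*Proof:* Assumption 1 gives $|K_ig_i-\partial_iW|\le C\sigma_i$. The saturation in (8) subtracts a vector in the normal cone of $U$. Therefore, for every $y\in U$,

$$\langle\hat u-y,\dot{\hat u}\rangle\le-\epsilon\langle K(\hat u-y),\nu\circ x\rangle.\tag{10}$$

If $W$ is convex with minimizer $u^*\in U$, take $\vartheta(v)=v-u^*$. Integrating (10) gives

$$\int_0^T\langle K\vartheta(\hat u),\nu\circ x\rangle\,dt\le Cn/\epsilon.\tag{11}$$

By Lemma 3.1, the time average of $\langle\vartheta(\hat u),\nabla W(\hat u)\rangle/n$ is then at most (9). Convexity finishes this case.

In general take $\vartheta(v)=v-\pi(v)$. The problem defining $\pi$ is $M'$-strongly convex, so $\pi$ is 2-Lipschitz. Its optimal value has gradient $2M'\vartheta(v)$ and is bounded in absolute value by $Mn$ on $U$. Differentiating this value along $\hat u$, and using (10) with $y=\pi(\hat u)$, gives (11) again.

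Optimality of $\pi(v)$ gives $\langle\nabla W(\pi(v)),\vartheta(v)\rangle\ge2M'\|\vartheta(v)\|^2$. Hence $\langle\nabla W(v),\vartheta(v)\rangle\ge M'\|\vartheta(v)\|^2$, and Lemma 3.1 completes the proof. ■

*Lemma 3.3:* Consider any consensus filter and distinct frequencies. Suppose that each agent $i$ in a set $\mathcal A$ has a partner $j(i)\in B_i(R)$ satisfying (7), with $c_0\in(0,1]$. Define

$$f_k(u)=\tfrac12u_k^2-1\{k\in\mathcal A\}\,u_k+\sum_{i\in\mathcal A:\ j(i)=k}u_i.\tag{12}$$

These costs satisfy Assumption 1 with $M=4+2(\Delta+1)^R$, and $W=\frac12\|u\|^2$. For every $K$, the limiting loss is at least $c_0^2|\mathcal A|/(8n)$.

*Proof:* The linear terms in (12) are transfers between partners and cancel in $W$. The stated bounds on the costs are immediate. For $i\in\mathcal A$,

$$g_i(v)=w_{ii}v_i+b_i,\qquad b_i=w_{i\,j(i)}-w_{ii}\ne0.$$

Take $\vartheta(v)=(1-v_i^2)\mathbf e_i$, which vanishes where the saturation of $\hat u_i$ acts. Then

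$$-\epsilon\langle K\vartheta(\hat u),\nu\circ x\rangle=(1-\hat u_i^2)\,\dot{\hat u}_i,$$

and the integral of the right side is bounded by $4/3$ in absolute value. By Lemma 3.1, the time average of $(1-\hat u_i^2)(w_{ii}\hat u_i+b_i)$ tends to zero in the iterated limit, uniformly in $\hat u(0)$.

Let $X_i$ be the time average of $\hat u_i^2$. We obtain $|b_i|(1-X_i)\le|w_{ii}|\sqrt{X_i}+o(1)$, and so

$$1-X_i\le\sqrt{X_i}/c_0+o(1).$$

This forces $X_i\ge c_0^2/4$ once the error is below $1/4$. Finally, $\mathcal J_T=\frac1{2n}\sum_iX_i$. ■

*Proof of Theorem 3:* With $D=\infty$, the iterated limit of (9) is $C\sigma$. Theorem 1(1) then gives the upper bound in part 1. For the lower bound, apply Lemma 3.3 to all agents, with any neighbor as partner and $c_0=c/S$ for a small enough $c$. The two bounds show that scalability is equivalent to (V$_m$).

Now let a consensus filter have order $N$, and suppose that (V$_N$) fails. The infimum in (V$_N$) is nondecreasing in $\ell$, so it is bounded. Theorem 2 and Lemma 3.3 give $R$ and $M$ for which

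$$\sup_{G\in\mathcal G}\mathcal L(G,\omega)\ge c_0^2/8$$

for all small $\omega$. Lemma 2.2 now proves part 2 and the necessity in part 3. Sufficiency in part 3 follows from part 1 and the filter (2). ■

*Proof of Theorem 4:* By Theorem 1, $\sigma\to0$ as $\omega\to0$, uniformly over $\mathcal G$ and over frequency assignments. Lemma 3.2 therefore gives scalability.

Replace $\kappa$ and $\Gamma$ in (9) by their common upper bound $C\omega^{-2}$. We make each term of (9) at most $\delta/6$, choosing the parameters in this order:

1. $\omega$ controls $\sigma$.
2. $a$ controls $\kappa a$, and $D$ controls $\kappa\Gamma/(D-R)$.
3. Take $\chi=\sup_{G,i}V_i(D)\le(\Delta+1)^D$. Greedy coloring gives a $D$-separated assignment on every $G$.
4. $\epsilon$ controls $\epsilon\kappa^2\chi^2\Gamma/a$.
5. $T_*$ controls $\kappa\chi^2\Gamma/(a\sqrt T)$ and $1/(a\epsilon T)$.

None of these choices depends on $G$. In the second case of the theorem, $\sigma$ is bounded by a constant times a positive power of $\omega$, and $\chi\le C_0D^d$. All the parameters and their reciprocals can then be taken polynomially bounded in $1/\delta$. ■

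## IV. Wind Farm Power Maximization

### A. Farm Model

Place turbines anywhere in the plane, at least $s_0$ apart. Let the communication graph be connected, with links of length at most $s_1$. Comparing areas of discs gives

$$V_i(r)\le(1+2rs_1/s_0)^2.$$

Thus the degrees are bounded and the growth exponent is two, however irregular the layout is.

In the Park model used in [1], [16], the power of turbine $i$ is proportional to

$$u_i(1-u_i)^2\Big(1-\Big(\sum_jC[j,i]^2u_j^2\Big)^{1/2}\Big)^3,$$

with bounded wake coefficients $C[j,i]\ge0$. We make two restrictions. Wakes are cut off, so that $C[j,i]=0$ beyond $R$ hops. The induction factors, including the dithers, stay in a fixed compact subinterval of $(0,1/2]$. The square root then has uniformly bounded first and second derivatives. After a sign change and an affine rescaling of the actions, Assumption 1 holds with $M$ independent of $n$.

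### B. A Guarantee for Farms of Any Size

The farm power need not be concave, so we use the stationarity statement of Theorem 4, with $m=2$ and $d=2$.

*Corollary 1:* Under these restrictions, for each $\delta\in(0,1)$ the PI scheme can be tuned so that $\mathcal J'_T\le\delta$ for all $T\ge T_*$, from every initial action in $U$. The time $T_*$ is polynomial in $1/\delta$. It depends on the farm only through $s_1/s_0$, $R$ and $M$.

In particular, the required speed ratio does not grow with the farm, although the time needed for farm-wide consensus does.

### C. Faster Consensus Can Mean Worse Learning

One might try to improve a large network by adding long-range links. The next result shows that doing so can remove the guarantee.

*Corollary 2:* Let $G_0$ be a graph as in Section IV-A. Let $G\supset G_0$ have the same vertices, degrees at most $\Delta$, and spectral gap at least $\lambda_*$. For the PI filter,

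$$\mathcal L(G_0,\omega)\le C\omega^{3/16},\qquad \mathcal L(G,\omega)\le Cn\omega^2.$$

If the agents communicate over $G$ and $n^{-1/2}\le\omega\le\omega_0$, then for every choice of distinct frequencies there are costs of the form (12), coupling only neighbors in $G_0$, whose limiting loss is at least $c$ for every $K$.

*Proof:* The upper bounds follow from Lemma 3.2 and parts 2 and 3 of Theorem 1. By part 3, every edge of $G_0$ has an endpoint that satisfies (7) on $G$ with the other endpoint as its partner, for a fixed $c_0>0$. These endpoints cover the at least $n-1$ edges of $G_0$, so there are at least $(n-1)/\Delta$ of them. Apply Lemma 3.3. ■

For the same locally coupled plant, a constant speed ratio suffices over $G_0$, while over $G$ a ratio of order $\sqrt n$ is necessary and sufficient. The costs in this lower bound are quadratic; we do not claim it for the Park model itself.

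## V. Conclusion

For locally coupled agents on vertex-transitive networks, volume growth determines whether extremum seeking over linear consensus needs an ever larger speed ratio. The PI scheme has critical dimension eight, and the best critical dimension for a filter with $m$ broadcast scalars and a phase margin is $4m$. Below growth exponent five, the PI scheme needs no symmetry, and its convergence time per unit of accuracy is independent of the number of agents.

Several questions remain. We do not know whether five is the best exponent for irregular graphs, or whether the bound $4m$ holds without a phase margin. The lower bounds do not cover multi-tone dithers, frequency sharing among nearby agents, or nonlinear consensus. Measurement noise, wake delays and interactions of unbounded range are also outside the present analysis.

## References

[1] A. Menon and J. S. Baras, "Collaborative extremum seeking for welfare optimization," in *Proc. 53rd IEEE Conference on Decision and Control*, pp. 346–351, 2014.

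[2] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. 45th IEEE Conference on Decision and Control*, pp. 338–343, 2006.

[3] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Transactions on Automatic Control*, vol. 57, no. 5, 2012.

[4] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Systems Magazine*, vol. 39, no. 3, 2019.

[5] M. Guay, I. Vandermeulen, S. Dougherty, and P. J. McLellan, "Distributed extremum-seeking control over networks of dynamic agents," in *Proc. American Control Conference*, 2015.

[6] J. I. Poveda, M. Benosman, and A. R. Teel, "Distributed extremum seeking in multi-agent systems with arbitrary switching graphs," MERL Technical Report TR2017-091, 2017.

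[7] Y. Tang, Z. Ren, and N. Li, "Zeroth-order feedback optimization for cooperative multi-agent systems," *Automatica*, vol. 148, 2023.

[8] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multiagent networked systems," *Operations Research*, vol. 70, no. 6, 2022.

[9] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Transactions on Automatic Control*, vol. 57, no. 9, 2012.

[10] T. Hutchcroft, O. Rospuskova, and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[12] R. Lyons and S. Oveis Gharan, "Sharp bounds on random walk eigenvalues via spectral embedding," *International Mathematics Research Notices*, 2018; arXiv:1211.0589.

[13] R. J. Kutadinata, W. H. Moase, and C. Manzie, "Dither re-use in Nash equilibrium seeking," *IEEE Transactions on Automatic Control*, vol. 60, no. 5, 2015.

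[14] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, no. 1, 2019.

[15] W. Woess, *Random Walks on Infinite Graphs and Groups*. Cambridge University Press, 2000.

[16] J. R. Marden, S. D. Ruben, and L. Y. Pao, "A model-free approach to wind farm control using game theoretic methods," *IEEE Transactions on Control Systems Technology*, vol. 21, no. 4, 2013.
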